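\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\ns}{\mathrm{ns}}
\newcommand{\PPF}{\textsf{PPF}}
\DeclareMathOperator*{\avg}{avg}

\title{The Exact Approximation Threshold of Joint Inventory Placement, Assortment Personalization, and Order Fulfillment Under General Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retailer distributes $n$ products over $L$ warehouses, subject to warehouse capacities and product supplies. It then decides which assortment to show each arriving customer and which warehouse to ship from. Fadin, El Housni, and Topaloglu (2026) introduced this problem and gave algorithms that are asymptotically optimal for large inventories. They asked whether general choice models admit a constant-factor approximation, and what hardness can be proved. We determine the best polynomial-time approximation ratio for general choice models at every inventory level. As in their model, arrivals are independent with known distributions, choice is weakly substitutable, and an assortment oracle is available. Suppose that every capacity is at least $\kappa n$ and every supply is at least $\kappa L$. For each fixed $\kappa>0$ we identify a number $\alpha(\kappa)$, given by a max--min formula for a single product, such that a deterministic algorithm attains the ratio $\alpha(\kappa)$ and no polynomial-time algorithm attains $\alpha(\kappa)+\epsilon$ unless $\mathrm{NP}=\mathrm{RP}$. The hardness holds for random utility models, even when the number of products depends only on $\kappa$ and $\epsilon$. Under stationary arrivals, $\alpha(\kappa)=\kappa/(1+\kappa)$ for $\kappa\le1$, and $\alpha(\kappa)=1-(1+o(1))/\sqrt{2\pi\kappa}$ for large $\kappa$. Under non-stationary arrivals, the formula involves a differential equation, and its value is at least $1-1/\sqrt{2\kappa}$ for any number of customer types. Since $\alpha(\kappa)\to0$ as $\kappa\to0$, no constant factor independent of $\kappa$ is possible unless $\mathrm{NP}=\mathrm{RP}$.
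\end{abstract}

\section{Introduction}

A retailer with a network of warehouses has two defenses against random demand. It can hold safety stock, and it can steer customers so that their demand is pooled on a few well-stocked products and locations. Safety stock competes for limited space and supply. Pooling requires the retailer to work out, before the season starts, where demand can be concentrated without giving up profit.

\citet{fet} capture these decisions in the joint placement, personalization, and fulfillment problem, \PPF. The firm first places inventory. Customers of $m$ types then arrive over time, and the firm selects an assortment and a shipping warehouse for each of them. The profit of a sale depends on the product, the customer type, and the warehouse. For general choice models, their guarantees are governed by the \emph{inventory level}
\[
\min\{K^{\min}/n,\;C_{\min}/L\},
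\]
where $K^{\min}$ is the smallest warehouse capacity and $C_{\min}$ is the smallest product supply. This is the number of units that the firm could give to every product-warehouse pair simultaneously. At level $\kappa$, they obtain the ratio $1-2/\sqrt\kappa$ under stationary arrivals and $1-2\sqrt{m/\kappa}$ otherwise. These bounds are positive only when $\kappa>4$ and $\kappa>4m$, respectively. Under the multinomial logit (MNL) model, they obtain constants between $0.080$ and $0.199$ at all inventory levels. They leave open whether an assortment oracle suffices for a constant factor under general choice, and they ask for hardness results. We answer both questions for general choice models by finding the optimal ratio for every $\kappa$.

\paragraph{Fundamental challenges.}
It is easy to find instances where every policy falls well short of the fluid upper bound. Such instances say nothing about approximability, because the optimal policy falls short too. A matching hardness result needs instances where the optimal policy reaches the fluid bound by pooling, while efficient algorithms gain essentially nothing from substitution. Three obstacles arise. First, the assortment problem of each customer must remain easy. Second, the bound must cover adaptive policies, which can redirect demand after every sale. Third, random utility models make pooling hard to conceal: when profits are equal, expected profit is a coverage function of the assortment, and a greedy algorithm finds small sets that capture the demand. One must therefore use profits on many scales. The most profitable sales are then rare, and the firm must be prevented from protecting them with a negligible amount of stock.

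\subsection{Our Contributions}

Let $f(k,\mu)$ be the worst-case fraction of the fluid profit that $k$ units of a single product can earn when its expected demand is $\mu$. Under stationary arrivals, this is the Poisson fill rate. Under non-stationary arrivals, it is determined by the differential equation \eqref{eq:ode}. Our main result is that, in each arrival regime, the approximation threshold of \PPF{} over instances of inventory level at least $\kappa$ is
\begin{equation}\label{eq:alpha}
\alpha(\kappa)=\sup_{b\in[0,1]}\ \inf_{\mu>0}\ f\big(b\mu+(1-b)\kappa,\ \mu\big).
\end{equation}
The algorithm assumes weak substitutability and an assortment oracle, and the impossibility of doing better assumes $\mathrm{NP}\ne\mathrm{RP}$. Formula \eqref{eq:alpha} describes a simple stocking rule: give each product-warehouse pair a fixed weighted average of its fluid demand $\mu$ and the even share $\kappa$. Table~\ref{tab:main} summarizes the resulting values.

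\begin{table}[htbp]
\centering\small
\caption{The approximation threshold of \PPF{} under general choice models.}\label{tab:main}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lcc}
\toprule
 & \textbf{Stationary arrivals} & \textbf{Non-stationary arrivals}\\
\midrule
Guarantee of \citet{fet} & $1-2/\sqrt\kappa$ & $1-2\sqrt{m/\kappa}$\\
\midrule
Threshold for $\kappa\le1$ & $\frac{\kappa}{1+\kappa}$ & between $(1-e^{-1/\kappa})\frac{\kappa}{1+\kappa}$ and $\frac{\kappa}{1+\kappa}$\\
Threshold for $\kappa\ge1$ & at least $1-\frac1{2\sqrt\kappa}$ & at least $1-\frac1{\sqrt{2\kappa}}$\\
Threshold as $\kappa\to\infty$ & $1-\frac{1+o(1)}{\sqrt{2\pi\kappa}}$ & $1-\Theta(1/\sqrt\kappa)$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize The threshold equals \eqref{eq:alpha} for every $\kappa$. The last three rows evaluate or bound that formula.}
\end{table}

\paragraph{Comparison to prior work.}
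Our guarantee is positive for every $\kappa>0$ and does not depend on the number of customer types. At $\kappa=4$, where the earlier bounds are vacuous, it is at least $0.75$ under stationary arrivals and at least $0.68$ otherwise. To our knowledge, no matching hardness result was available at any inventory level. The closest recent work is that of \citet{fhz}, who treat one warehouse with revenues that depend only on the product. They obtain $0.486$ times the approximation factor of a static problem that selects a common catalog for all customer types. Their tightness examples concern the fluid relaxation and do not establish computational hardness.

\paragraph{The single-item problem (Section~\ref{sec:single}).}
We characterize $f(k,\mu)$ for all real $k\ge0$ and $\mu>0$ and derive the entries of Table~\ref{tab:main}.

\paragraph{An optimal algorithm (Section~\ref{sec:alg}).}
We solve the fluid relaxation, compute a one-dimensional dynamic program for each product-warehouse pair, and place inventory by a minimum-cost flow. Each customer then requires one oracle call. The algorithm is deterministic, offers only products that are in stock, and does not need to know $\kappa$.

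\paragraph{Matching hardness (Section~\ref{sec:hard}).}
Our main technical contribution is a reduction that converts the loss in \eqref{eq:alpha} into computational hardness with arbitrarily small error. It hides a small set of product-warehouse pairs on which all demand can be pooled. The network resolves the third obstacle above: rarer and more profitable sales are served by proportionally fewer warehouses, or fewer products, so stock is equally scarce at every profit scale. Either family of constraints alone suffices. With supply constraints, the number of products is a constant, so stronger assortment oracles do not help. The result extends to mixtures of a constant number of MNL models. We do not determine the threshold when every type follows a single MNL model.

\subsection{Related Literature}

\citet{bai} study stocking and personalization with one warehouse. They give a constant factor under MNL choice and an asymptotic guarantee under general choice, and \citet{sun} improve the MNL constant. For the one-customer version under MNL choice, \citet{eht} prove hardness beyond $1-1/e$, while \citet{udwani} and \citet{ehh} obtain the factors $1/2-\epsilon$ and $1/2$. \citet{epstein} study placement followed by fulfillment without customer choice. \citet{fhz} stock an affine function of fluid demand. Their rule for target ratios up to $1/2$ coincides with the one that attains \eqref{eq:alpha} in the stationary case with $\kappa\le1$.

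Our algorithm is assembled from established ideas. Decomposing a fluid solution into single-resource dynamic programs, and acting greedily on their sum, appears in \citet{liu}, \citet{gallego}, and \citet{rst}. The quantile policy behind \eqref{eq:ode} is due to \citet{alaei}. \citet{jmz} characterize the tight single-resource ratio when the stock is an integer equal to the expected demand. Our Lemma~\ref{lem:worst} extends that characterization to arbitrary stock and demand.

The reduction uses the standard method of decoding long codes by Fourier analysis \citep{bgs,hastad}. Preference lists with geometrically scaled probabilities and prices come from \citet{aouad}, who use them to show that static assortment optimization is hard. Here each customer's lists involve only a constant number of products, so that static problem is easy. The general aim of turning a relaxation gap into hardness follows \citet{raghavendra}, although we do not use unique games.

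\subsection{Outline}
Section~\ref{sec:model} states the model, and Section~\ref{sec:single} defines and evaluates the threshold. Sections~\ref{sec:alg} and~\ref{sec:hard} prove that it is attainable and cannot be exceeded. Section~\ref{sec:concl} lists open questions. The appendices contain the single-item proofs.

\section{Problem Formulation}\label{sec:model}

We use the model of \citet{fet}, and write $[n]=\{1,\dots,n\}$. There are products $i\in[n]$, warehouses $\ell\in[L]$, customer types $j\in[m]$, and periods $t\in[T]$. A \emph{placement} is a vector of nonnegative integers $c_i^\ell$ with
\begin{equation}\label{eq:feas}
\sum_i c_i^\ell\le K^\ell\quad\forall\ell,\qquad\qquad \sum_\ell c_i^\ell\le C_i\quad\forall i.
\end{equation}
The capacities $K^\ell$ and supplies $C_i$ are integers or $+\infty$. An instance has \emph{inventory level at least $\kappa$} if $K^\ell\ge\kappa n$ for all $\ell$ and $C_i\ge\kappa L$ for all $i$.

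At most one customer arrives in each period, independently across periods. In period $t$, a customer of type $j$ arrives with known probability $\lambda_{jt}$, and we assume $\tau_j=\sum_t\lambda_{jt}>0$. The \emph{stationary regime} requires that $\lambda_{jt}$ not depend on $t$, and the \emph{non-stationary regime} imposes no restriction. The firm sees the type and offers a set $S$ of products that are in stock. The customer buys $i\in S$ with probability $\phi_{ij}(S)$, where $\phi_{ij}(S)=0$ for $i\notin S$. The firm ships the purchase from a warehouse $\ell$ that holds it and earns $r_{ij}^\ell$. We write $\OPT$ for the largest expected total profit over all placements and online policies.

We keep the two assumptions of \citet{fet}. \emph{Weak substitutability} requires $\phi_{ij}(S)\ge\phi_{ij}(S')$ whenever $i\in S\subseteq S'$. An \emph{assortment oracle} takes a type $j$ and rewards $\rho_i$, and returns a set maximizing $\sum_i\phi_{ij}(S)\rho_i$ in polynomial time.

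All data are rational, choice probabilities are computable in polynomial time, and the input lists every $\lambda_{jt}$. An \emph{$\alpha$-approximation} computes a placement and each subsequent decision in polynomial time, and earns at least $\alpha\cdot\OPT$ in expectation.

\section{The Single-Item Problem and the Threshold}\label{sec:single}

A \emph{stream} describes the demand for one item over finitely many independent periods $t\in[T]$. In period $t$, a request with profit $r_j\ge0$ arrives with probability $p_{jt}$, where $j$ ranges over a finite set and $\sum_jp_{jt}\le1$. The stream is stationary if $p_{jt}$ does not depend on $t$. Its \emph{mass} is $\mu=\sum_{j,t}p_{jt}$ and its \emph{fluid value} is $F=\sum_{j,t}p_{jt}r_j$.

A seller who may reject requests and holds $k$ units at the start of period $t$ has optimal value
\begin{equation}\label{eq:dp}
V_t(k)=V_{t+1}(k)+\sum_jp_{jt}\big(r_j-\Delta V_{t+1}(k)\big)^+,\qquad V_{T+1}=0.
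\end{equation}
Here $\Delta V_t(k)=V_t(k)-V_t(k-1)$, with the convention $\Delta V_t(0)=+\infty$. We write $V=V_1$ and extend it to real $k\ge0$ by linear interpolation. Thus $V(k)$ is the optimal value from a random initial stock in $\{\lfloor k\rfloor,\lceil k\rceil\}$ with mean $k$.

We now define $f$ in each regime, for $k\ge0$ and $\mu>0$. With $D_\mu$ denoting a Poisson variable of mean $\mu$, let
\[
f^{\st}(k,\mu)=\E[\min\{k,D_\mu\}]/\mu .
\]
For $\alpha\in[0,1]$, set $Y_\alpha(t,z)=0$ when $z\le0$, and for $z>0$ let $Y_\alpha$ solve
\begin{equation}\label{eq:ode}
\partial_tY_\alpha(t,z)=-\min\{\alpha,\ Y_\alpha(t,z)-Y_\alpha(t,z-1)\},\qquad Y_\alpha(0,z)=z.
\end{equation}
For fixed $z$, this is a system of $\lceil z\rceil$ ordinary differential equations with Lipschitz right-hand sides. Note that $Y_\alpha(t,z)\ge z-\alpha t$. Let
\[
f^{\ns}(k,\mu)=\sup\{\alpha\in[0,1]:\ Y_\alpha(\mu,k)=k-\alpha\mu\}.
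\]
Substituting $f^{\st}$ and $f^{\ns}$ into \eqref{eq:alpha} defines $\alpha^{\st}(\kappa)$ and $\alpha^{\ns}(\kappa)$. We drop the superscript in statements that hold in each regime.

\begin{theorem}[Values of the Threshold]\label{thm:values}
For every $\kappa>0$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\alpha^{\ns}(\kappa)\le\alpha^{\st}(\kappa)\le\kappa/(1+\kappa)$.
\item $\alpha^{\st}(\kappa)=\kappa/(1+\kappa)$ if $\kappa\le1$, and $\alpha^{\st}(\kappa)\ge1-1/(2\sqrt\kappa)$ if $\kappa\ge1$. As $\kappa\to\infty$, we have $\alpha^{\st}(\kappa)=1-(1+o(1))/\sqrt{2\pi\kappa}$.
\item If $\theta>0$ solves $\theta-1+e^{-\theta}=1/\kappa$, then
\[
\alpha^{\ns}(\kappa)\ \ge\ \frac{1-e^{-\theta}}{\theta}\ \ge\ \max\Big\{(1-e^{-1/\kappa})\frac{\kappa}{1+\kappa},\ 1-\frac1{\sqrt{2\kappa}}\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:values}. The next two lemmas, proved in Appendices~\ref{app:dp} and~\ref{app:worst}, connect $f$ to streams. To \emph{subdivide} a stream is to replace each period $t$ by $N$ consecutive periods with probabilities $p_{jt}/N$. This preserves mass, fluid value, and stationarity.

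\begin{lemma}[Basic Properties]\label{lem:dp}
Every stream has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each $V_t$ is nondecreasing and concave, and $V(k)=F$ for $k\ge T$.
\item Subdividing does not increase $V(k)$ for any $k$.
\item $V(k)\ge\big(1-\mu/(k-\mu)^2\big)F$ for every integer $k>\mu$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Worst-Case Streams]\label{lem:worst}
The infimum of $V(k)/F$ over streams with mass $\mu$ and $F>0$ equals $f^{\ns}(k,\mu)$. Over stationary streams, it equals $f^{\st}(k,\mu)$.
\end{lemma}

Since $\E[\min\{k,D_\mu\}]\le k\,\Prob(D_\mu\ge1)$, Lemma~\ref{lem:worst} gives
\begin{equation}\label{eq:trivial}
f^{\ns}(k,\mu)\le f^{\st}(k,\mu)\le\min\{k,\ k/\mu\}.
\end{equation}

\section{An Algorithm That Attains the Threshold}\label{sec:alg}

\begin{theorem}[Performance Guarantee]\label{thm:alg}
Assume weak substitutability and an assortment oracle. There is a deterministic algorithm that, for every $\kappa>0$, is an $\alpha^{\ns}(\kappa)$-approximation on instances of inventory level at least $\kappa$, and an $\alpha^{\st}(\kappa)$-approximation on those with stationary arrivals. It also computes a number between $\alpha(\kappa)\OPT$ and $\OPT$.
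\end{theorem}

\subsection{Fluid Approximation}

Let $w_j(S)$ be the expected number of times that type $j$ is offered $S$, and let $y_{ij}^\ell$ be the expected sales of product $i$ to type $j$ from warehouse $\ell$. The joint fluid relaxation of \citet{fet} can be written as
\begin{align}
\LP=\max_{w,y\ge0}\quad&\sum_{i,j,\ell}r_{ij}^\ell y_{ij}^\ell\notag\\
\text{s.t.}\quad&\sum_\ell y_{ij}^\ell\le\sum_S\phi_{ij}(S)w_j(S)\quad\forall i,j,\qquad\sum_Sw_j(S)=\tau_j\quad\forall j,\label{eq:choice}\\
&\sum_{i,j}y_{ij}^\ell\le K^\ell\quad\forall\ell,\qquad\sum_{j,\ell}y_{ij}^\ell\le C_i\quad\forall i.\label{eq:budget}
\end{align}
The expected offers and sales of any placement and policy are feasible, so $\OPT\le\LP$. The oracle separates the dual constraints indexed by assortments. Hence the ellipsoid method finds an optimal solution in polynomial time \citep{gls}. We may take $y_{ij}^\ell=0$ whenever $r_{ij}^\ell<0$.

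A solution of \eqref{eq:choice} with this property gives each pair $(i,\ell)$ a stream, with profits $r_{ij}^\ell$ and probabilities $\lambda_{jt}y_{ij}^\ell/\tau_j$. Requests of probability zero are omitted. We denote the mass, fluid value, and value functions of this stream by $\mu^{i\ell}$, $F^{i\ell}$, and $V_t^{i\ell}$. These streams are stationary when arrivals are.

\medskip
\noindent\rule{\textwidth}{0.4pt}\\
\textbf{Algorithm 1: Marginal-Value Placement, Assortment, and Fulfillment}
\begin{itemize}[leftmargin=1.5em]
\item \textbf{Planning:} Solve the fluid relaxation and compute every $V_t^{i\ell}$ from \eqref{eq:dp}. Choose a placement $c$ that maximizes $\sum_{i,\ell}V^{i\ell}(c_i^\ell)$.
\item \textbf{Execution:} When type $j$ arrives in period $t$ and the remaining inventory is $x$:
\begin{enumerate}
\item Set $\rho_i=\max_\ell\big(r_{ij}^\ell-\Delta V^{i\ell}_{t+1}(x_i^\ell)\big)^+$ for each product $i$.
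\item Call the oracle with rewards $\rho$, delete the products with $\rho_i=0$, and offer the rest.
\item Ship a purchased product from a warehouse that attains the maximum in Step 1.
\end{enumerate}
\end{itemize}
\noindent\rule{\textwidth}{0.4pt}
\medskip

Because $\Delta V^{i\ell}_{t+1}(0)=+\infty$, every offered product is in stock at its selected warehouse.

\begin{lemma}[Decomposition]\label{lem:decomp}
Let $(w,y)\ge0$ satisfy \eqref{eq:choice}, with $y_{ij}^\ell=0$ whenever $r_{ij}^\ell<0$. From any placement $c$, the execution stage based on $(w,y)$ earns at least $\sum_{i,\ell}V^{i\ell}(c_i^\ell)$ in expectation.
\end{lemma}

\begin{proof}
Let $\Psi_t(x)=\sum_{i,\ell}V_t^{i\ell}(x_i^\ell)$. A sale of product $i$ in period $t$ increases the sum of the profit and $\Psi_{t+1}$ by $\rho_i$. By weak substitutability, the deletion in Step 2 does not lower the oracle's objective. Given type $j$, the expected increase is therefore at least
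\[
\sum_S\frac{w_j(S)}{\tau_j}\sum_i\phi_{ij}(S)\rho_i\ \ge\ \sum_{i,\ell}\frac{y_{ij}^\ell}{\tau_j}\big(r_{ij}^\ell-\Delta V_{t+1}^{i\ell}(x_i^\ell)\big)^+.
\]
Multiply by $\lambda_{jt}$ and sum over $j$. By \eqref{eq:dp}, the right side becomes $\Psi_t(x)-\Psi_{t+1}(x)$. Thus, if $x_t$ is the inventory at the start of period $t$, the expected profit in that period is at least $\E[\Psi_t(x_t)-\Psi_{t+1}(x_{t+1})]$. Summing over $t$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

The placement step is a minimum-cost flow problem. Join product $i$ to warehouse $\ell$ by $T$ unit-capacity arcs with profits $\Delta V^{i\ell}(1)\ge\dots\ge\Delta V^{i\ell}(T)\ge0$, and bound the flow through each node as in \eqref{eq:feas}. This problem has an integral optimum that can be found in polynomial time. Consequently, $c$ maximizes $\sum_{i,\ell}V^{i\ell}(c_i^\ell)$ even among nonnegative \emph{real} vectors satisfying \eqref{eq:feas}.

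Fix $b\in[0,1]$. The vector $(\mu^{i\ell})$ satisfies \eqref{eq:feas} by \eqref{eq:budget}. The constant vector $\kappa$ satisfies it by assumption. Their convex combination is therefore feasible, and Lemma~\ref{lem:worst} gives
\[
\sum_{i,\ell}V^{i\ell}(c_i^\ell)\ \ge\ \sum_{i,\ell}V^{i\ell}\big(b\mu^{i\ell}+(1-b)\kappa\big)\ \ge\ \Big(\inf_{\mu>0}f\big(b\mu+(1-b)\kappa,\mu\big)\Big)\sum_{i,\ell}F^{i\ell}.
\]
The last sum equals $\LP$. Taking the supremum over $b$ shows that the left side is at least $\alpha(\kappa)\LP\ge\alpha(\kappa)\OPT$. By Lemma~\ref{lem:decomp}, it is at most the algorithm's expected profit, and hence at most $\OPT$. \qed

\section{Matching Hardness of Approximation}\label{sec:hard}

A \emph{ranking model} is a distribution over preference lists. The customer draws a list and buys its first offered product, if there is one. Ranking models are random utility models and are weakly substitutable.

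\begin{theorem}[Hardness at Every Inventory Level]\label{thm:hard}
Fix $\kappa>0$, an arrival regime, and $\alpha'\in(\alpha(\kappa),1]$. On instances of that regime with inventory level at least $\kappa$, it is NP-hard to compute a number between $\alpha'\OPT$ and $\OPT$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no $\alpha'$-approximation for these instances, even a randomized one.

Both claims hold when profits are nonnegative and each type follows a ranking model on a constant number of products, under either of the following further restrictions:
\begin{enumerate}[label=(\roman*)]
\item supplies are unlimited and the number of warehouses is constant;
\item capacities are unlimited and the number of products is constant.
\end{enumerate}
The constants depend only on $\kappa$, $\alpha'$, and the regime.
\end{theorem}

On these instances, the oracle can be implemented by enumeration. For the proof, fix $\alpha$ with $\alpha(\kappa)<\alpha<\alpha'$. We first find streams for which no allocation of stock earns more than a fraction $\alpha$ of the fluid value. We then embed many copies of them in an instance where it is NP-hard to tell whether their demand can be pooled.

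\subsection{Two Worst-Case Streams}

\begin{lemma}\label{lem:streams}
There are streams $h\in[H]$ of the given regime, with rational data and $F_h>0$, and rational numbers $k_h\ge0$, such that $\avg_h\mu_h<\kappa<\avg_hk_h$ and
\begin{equation}\label{eq:tangent}
V^h(k)\le\alpha F_h+k-k_h\qquad\text{for all }h\in[H]\text{ and }k\ge0.
\end{equation}
The list consists of copies of two streams.
\end{lemma}

\begin{proof}
Call $(\mu,k)$ \emph{deficient} if some stream of the regime with mass $\mu$ has $V(k)<\alpha F$. By Lemma~\ref{lem:worst}, this is equivalent to $f(k,\mu)<\alpha$. The deficient pairs form a relatively open subset of $(0,\infty)\times[0,\infty)$. Indeed, after one subdivision the probabilities of a witnessing stream can be scaled slightly up or down, and $V(k)$ and $F$ are continuous in $k$ and in the data.

Since $\alpha>\alpha(\kappa)$, each line $k=b\mu+(1-b)\kappa$ with $b\in[0,1]$ contains a deficient pair. Let $B_-$ be the set of slopes whose line contains one with $\mu<\kappa$, and define $B_+$ likewise with $\mu>\kappa$. Both sets are relatively open. They cover $[0,1]$, because a deficient pair with $\mu=\kappa$ can be moved slightly along the line. By \eqref{eq:trivial}, small $\mu$ gives $1\in B_-$ and large $\mu$ gives $0\in B_+$. As $[0,1]$ is connected, some slope lies in both sets. Hence $(\kappa,\kappa)$ is a convex combination of two deficient pairs $(\mu_1,k_1)$ and $(\mu_2,k_2)$.

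Take witnessing streams, scale their probabilities down slightly, and raise $k_1$ and $k_2$ slightly. The average mass is now below $\kappa$, the average stock is above $\kappa$, and $V^h(k_h)<\alpha F_h$ still holds. These inequalities are strict, so we can make all data and both weights rational. Listing the two streams in proportion to their weights gives uniform averages.

Since $V^h(k_h)<F_h$, Lemma~\ref{lem:dp}(i) shows that the right derivative of $V^h$ at $k_h$ is positive. Divide the profits of stream $h$ by this rational number. Concavity then gives $V^h(k)\le V^h(k_h)+k-k_h$, which implies \eqref{eq:tangent}.
\end{proof}

\subsection{Hiding a Small Set}

A Label Cover instance consists of a bipartite graph with sides $\mathcal U$ and $\mathcal W$, an alphabet $\Sigma$, and a set of allowed label pairs for each edge. We use the following consequence of the PCP theorem and parallel repetition \citep{almss,raz,feige}. For every $\delta>0$, it is NP-hard to distinguish \emph{yes-instances}, where some labeling satisfies all edges, from \emph{no-instances}, where every labeling satisfies at most a fraction $\delta$ of them. This holds for biregular graphs whose degrees and alphabet size depend only on $\delta$.

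For a distribution $\nu$ and a function $a$, we write $\langle\nu,a\rangle$ for the mean of $a$ under $\nu$.

\begin{lemma}\label{lem:hidden}
Let $q\ge2$ be an integer, $\epsilon=1/q$, and $\delta=1/(8q^4)$. There is a constant $Q$ for which the following holds. From a Label Cover instance as above, one can construct in polynomial time a set $\Omega$ and distributions $\nu_{u,d}$ on $\Omega$ with constant-size supports, for $u\in\mathcal U$ and \emph{colors} $d\in[Q]$, with these properties.
\begin{enumerate}[label=(\alph*)]
\item In a yes-instance, there are colors $d(u)$ such that $\avg_u\nu_{u,d(u)}$ is the uniform distribution on a set $\Omega^*$ of size $\epsilon|\Omega|$.
\item In a no-instance, every $a:\Omega\to[0,1]$ satisfies $\avg_u\max_d\langle\nu_{u,d},a\rangle\le\avg_{\omega\in\Omega}a(\omega)+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega=\mathcal W\times[q]^\Sigma$. Give $u$ one color for each labeling of $u$ and its neighbors that satisfies all edges at $u$. If the color assigns label $\beta_v$ to each neighbor $v$, its distribution draws a uniform neighbor $v$ and a uniform $\xi\in[q]^\Sigma$ subject to $\xi_{\beta_v}=1$, and returns $(v,\xi)$. Pad the number of colors to a common constant $Q$ with \emph{blank} colors, which draw $v$ in the same way and leave $\xi$ unconstrained.

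For (a), take a labeling $\beta$ that satisfies all edges. Let $d(u)$ be its restriction to $u$ and its neighbors, and let $\Omega^*=\{(v,\xi):\xi_{\beta_v}=1\}$. By biregularity, a uniform neighbor of a uniform $u$ is uniform in $\mathcal W$, which proves the claim.

For (b), let $\bar a_v$ be the mean of $a(v,\cdot)$, and let $A_v(\beta)=\E[a(v,\xi)\mid\xi_\beta=1]-\bar a_v$ for uniform $\xi$. The functions $(q\mathbf 1\{\xi_\beta=1\}-1)/\sqrt{q-1}$, for $\beta\in\Sigma$, are orthonormal. Their inner products with $a(v,\cdot)$ are $A_v(\beta)/\sqrt{q-1}$. Bessel's inequality gives $\sum_\beta A_v(\beta)^2\le q$. Hence $\Sigma_v=\{\beta:A_v(\beta)>\epsilon/2\}$ has at most $4q^3$ elements.

Let $\gamma_u$ be the maximum, over non-blank colors of $u$, of the fraction of neighbors $v$ with $\beta_v\in\Sigma_v$. Set $\gamma_u=0$ if all colors of $u$ are blank. Then
\[
\max_d\langle\nu_{u,d},a\rangle\le\avg_{v\sim u}\bar a_v+\epsilon/2+\gamma_u.
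\]
Now label each $u$ according to a color attaining $\gamma_u$, and each $v$ by a uniform element of $\Sigma_v$, using arbitrary labels where these do not exist. The expected fraction of satisfied edges is at least $\avg_u\gamma_u/(4q^3)$. Therefore $\avg_u\gamma_u\le4q^3\delta=\epsilon/2$, and averaging the display over $u$ proves (b).
\end{proof}

\subsection{Construction of the Instance}

Let $\eta=\kappa-\avg_h\mu_h>0$ and $\mu_{\max}=\max_h\mu_h$. Choose an integer $q\ge2$ so large that $\epsilon=1/q$ satisfies
\begin{equation}\label{eq:eps}
\epsilon\le\eta/2\qquad\text{and}\qquad\alpha+4\epsilon<\alpha'\big(1-4\epsilon\mu_{\max}/\eta^2\big).
\end{equation}
Apply Lemma~\ref{lem:hidden}, and set $\Lambda=Qq^2$ and $R=Qq$. Repeat the list of streams so that $H\ge\Lambda$ and $\sum_hk_h$ is an integer. This changes none of the averages. We identify $[H]$ with $\mathbb Z_H$.

\paragraph{Products and warehouses.}
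A \emph{bin} is a pair $(s,g)$ with \emph{level} $s\in[\Lambda]$ and $g\in\mathbb Z_{R^{\Lambda+1-s}}$. A \emph{slot} is a triple $(h',e,\omega)\in\mathbb Z_H\times\mathbb Z_Q\times\Omega$. For restriction (i), the bins are the warehouses and the slots are the products. For restriction (ii), the bins are the products and the slots are the warehouses. The number of bins is constant, and the rest of the proof is the same in both cases.

An \emph{item} is a pair of a bin and a slot, that is, a product-warehouse pair. Its level is $s$ and its \emph{class} is $h=h'-s\in\mathbb Z_H$. Each bin contains $Q|\Omega|$ items of each class. The only placement constraint is that each bin holds at most $Q|\Omega|\sum_hk_h$ units. This is at least $\kappa$ times the number of slots, so the inventory level is at least $\kappa$.

Let $I_{h,s}$ be the set of items of class $h$ and level $s$. The quantity $R^s|I_{h,s}|$ does not depend on $h$ or $s$, and we write
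\[
Z=R^s|I_{h,s}|=R^{\Lambda+1}Q|\Omega|,\qquad\qquad\Phi=Z\Lambda\sum_hF_h .
\]

\paragraph{Arrivals.}
Let $T_1$ and $T_2$ be the horizons of the two distinct streams. Subdivide all streams to the common horizon $T=ZHT_1T_2$. By Lemma~\ref{lem:dp}(ii), inequality \eqref{eq:tangent} still holds. From now on, $p^h_{jt}$, $r^h_j$, and $V^h_t$ refer to the subdivided streams, so that $Z\sum_{h,j}p^h_{jt}\le1$.

In period $t$, an \emph{$(h,j)$-customer} arrives with probability $Zp^h_{jt}$. She draws a uniform $u\in\mathcal U$. Given $u$, she draws uniform $g_s\in\mathbb Z_{R^{\Lambda+1-s}}$ and $e_s\in\mathbb Z_Q$ for each level $s$, and $\omega_{s,d}\sim\nu_{u,d}$ for each level $s$ and color $d$, all independently. Her \emph{cell} $(s,d)$ is the item in $I_{h,s}$ with
\[
\text{bin }(s,\ g_s+d)\qquad\text{and}\qquad\text{slot }(h+s,\ e_s+d,\ \omega_{s,d}).
\]
Her type, which the firm observes, consists of $h$, $j$, and all of these draws. Since $R\ge Q$ and $H\ge\Lambda$, her $\Lambda Q$ cells have distinct bins and distinct slots. They therefore involve distinct products under either restriction, and we identify a cell with its product when describing assortments.

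\paragraph{Profits and choice.}
Selling her the product of cell $(s,d)$ from the warehouse of that cell earns $R^sr^h_j$. Every other sale to her earns zero. She has one preference list for each cell. The list of cell $(s,d)$ has probability $R^{-s}$ and consists of
\[
\text{all cells }(s',d')\text{ with }s'<s\text{ and }d'\ne d,\text{ in a fixed order, followed by }(s,d).
\]
These probabilities sum to at most $Q/(R-1)\le1$, and with the remaining probability her list is empty. Thus a cheaper cell captures the demand of every more profitable cell of another color, while cells of one color do not interfere with each other.

The number of types is a constant multiple of $|\mathcal U|$, and $T$ is a constant multiple of $|\Omega|$, so the construction takes polynomial time. If the streams are stationary, so are the arrivals.

\subsection{Yes-Instances: Demand Can Be Pooled}

\begin{lemma}\label{lem:yes}
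In a yes-instance, $\OPT\ge(1-4\epsilon\mu_{\max}/\eta^2)\,\Phi$.
\end{lemma}

\begin{proof}
Call an item \emph{active} if its slot has $\omega\in\Omega^*$. Stock $\lfloor(\mu_h+\eta)/\epsilon\rfloor$ units of each active item of class $h$, and nothing else. Each bin then holds at most $Q|\Omega|\sum_h(\mu_h+\eta)=Q|\Omega|H\kappa$ units, so this placement is feasible.

Consider the solution of \eqref{eq:choice} that always offers a customer her cells of color $d(u)$. The list of cell $(s,d(u))$ contains no other offered cell, so that cell is chosen with probability at least $R^{-s}$. We may therefore set its sales variable to $R^{-s}$ times the expected number of arrivals of the type. All other sales variables are zero.

By Lemma~\ref{lem:hidden}(a), cell $(s,d(u))$ of an $(h,j)$-customer is uniform among the $\epsilon|I_{h,s}|$ active items of $I_{h,s}$. In period $t$, the stream of such an item thus has a request of profit $R^sr^h_j$ with probability
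\[
Zp^h_{jt}\cdot\frac{R^{-s}}{\epsilon|I_{h,s}|}=\frac{p^h_{jt}}{\epsilon}.
\]
This stream has mass $\mu_h/\epsilon$ and fluid value $R^sF_h/\epsilon$, and these fluid values sum to $\Phi$ over all active items. The item's stock exceeds its mass by at least $\eta/\epsilon-1\ge\eta/(2\epsilon)$. By Lemma~\ref{lem:dp}(iii), it loses at most a fraction $4\epsilon\mu_h/\eta^2$ of its fluid value. Lemma~\ref{lem:decomp} completes the proof.
\end{proof}

\subsection{No-Instances: Substitution Does Not Help}

We first show that, however the firm values the items, the best assortment is on average worth little more than demand spread evenly over them.

\begin{lemma}\label{lem:customer}
In a no-instance, fix $(h,j)$ and assign a weight $a(\iota)\in[0,1]$ to every item $\iota$ of class $h$. For a random $(h,j)$-customer, let $a_{s,d}$ be the weight of cell $(s,d)$, and let $\phi_{s,d}(S)$ be its choice probability. Then
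\[
\E\Big[\max_S\sum_{s,d}\phi_{s,d}(S)R^sa_{s,d}\Big]\ \le\ \frac1Z\sum_sR^s\sum_{\iota\in I_{h,s}}a(\iota)+4\epsilon\Lambda .
\]
\end{lemma}

\begin{proof}
Fix the customer's type and a nonempty set $S$ of cells. Other products are never chosen and can be ignored. Let $(s_0,d_0)$ be a cell of lowest level in $S$.

Consider the contribution of the list of cell $(s,d)$. If it leads to a purchase at a level below $s$, it contributes at most $R^{-s}R^{s-1}=1/R$. If it leads to a purchase of $(s,d)$, it contributes $a_{s,d}$. The latter requires $s=s_0$ or $d=d_0$, since otherwise $(s,d)$ is not offered or $(s_0,d_0)$ precedes it. There are $\Lambda Q$ lists, of which $Q$ have $s=s_0$. Hence
\[
\max_S\sum_{s,d}\phi_{s,d}(S)R^sa_{s,d}\ \le\ \max_d\sum_sa_{s,d}+Q+\frac{\Lambda Q}{R}\ \le\ \max_d\sum_sa_{s,d}+2\epsilon\Lambda .
\]

Let $\bar a_s(\omega)$ be the average weight of the items in $I_{h,s}$ whose slot contains $\omega$, and let $\bar a=\avg_s\bar a_s$. Given $u$, the sum $G_d=\sum_sa_{s,d}$ has independent terms in $[0,1]$. Its mean is $\Lambda\langle\nu_{u,d},\bar a\rangle$ and its variance is at most $\Lambda$. Therefore
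\[
\E\big[\max_dG_d\mid u\big]\ \le\ \Lambda\max_d\langle\nu_{u,d},\bar a\rangle+\Big(\sum_d\mathrm{Var}(G_d\mid u)\Big)^{1/2},
\]
and the last term is at most $\sqrt{Q\Lambda}=\epsilon\Lambda$. Averaging over $u$ and applying Lemma~\ref{lem:hidden}(b) gives $\E[\max_dG_d]\le\Lambda\avg_\omega\bar a(\omega)+2\epsilon\Lambda$. Finally, $\Lambda\avg_\omega\bar a(\omega)=\sum_s\avg_{\iota\in I_{h,s}}a(\iota)$ and $1/|I_{h,s}|=R^s/Z$.
\end{proof}

Because this bound holds for all weights, it applies in every inventory state that a policy can reach.

\begin{lemma}\label{lem:no}
In a no-instance, $\OPT\le(\alpha+4\epsilon)\,\Phi$.
\end{lemma}

\begin{proof}
Fix a placement $c$ and a policy, and let
\[
\Psi_t(x)=\sum_{h,s}R^s\sum_{\iota\in I_{h,s}}V^h_t(x_\iota).
\]
Condition on the history before period $t$, with inventory $x$, and consider an $(h,j)$-customer. Selling her a cell $\iota$ of level $s$ from its own warehouse changes the sum of the profit and $\Psi_{t+1}$ by $R^s(r^h_j-\Delta V^h_{t+1}(x_\iota))$. Any other sale earns nothing and cannot increase $\Psi_{t+1}$.

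Since $\Delta V^h_{t+1}\ge0$, we can write $(r^h_j-\Delta V^h_{t+1}(x_\iota))^+=r^h_j\,a(\iota)$ with $a(\iota)\in[0,1]$. These weights do not depend on the customer's draws. By Lemma~\ref{lem:customer}, the expected change during period $t$ is at most
\[
\sum_{h,j}p^h_{jt}\sum_sR^s\sum_{\iota\in I_{h,s}}\big(r^h_j-\Delta V^h_{t+1}(x_\iota)\big)^+\ +\ 4\epsilon Z\Lambda\sum_{h,j}p^h_{jt}r^h_j .
\]
By \eqref{eq:dp}, the first term equals $\Psi_t(x)-\Psi_{t+1}(x)$. Summing over $t$ shows that the expected total profit is at most $\Psi_1(c)+4\epsilon\Phi$. By \eqref{eq:tangent},
\[
\Psi_1(c)\ \le\ \alpha\Phi+\sum_{h,s}R^s\sum_{\iota\in I_{h,s}}(c_\iota-k_h).
\]
Group the last sum by bins. The items of a bin share the factor $R^s$, and their values $k_h$ add up to exactly the bin's stock limit. Each bin therefore contributes at most zero.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:hard}}

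By Lemmas~\ref{lem:yes} and~\ref{lem:no} and by \eqref{eq:eps}, there is a constant $\gamma>0$ such that $\alpha'\OPT\ge(\alpha+4\epsilon+\gamma)\Phi$ in a yes-instance, while $\OPT\le(\alpha+4\epsilon)\Phi$ in a no-instance. Any number between $\alpha'\OPT$ and $\OPT$ thus decides the Label Cover instance.

The expected profit of an $\alpha'$-approximation is such a number. The profit of one run lies in $[0,Tr_{\max}]$, where the largest profit $r_{\max}$ is a constant, and $\Phi$ is bounded below by a positive constant. Polynomially many simulated runs therefore estimate the expected profit within $\gamma\Phi/3$ with probability at least $2/3$. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. \qed

\subsection{Consequences}

\begin{corollary}[No Constant Factor]\label{cor:noconst}
Unless $\mathrm{NP}=\mathrm{RP}$, there is no constant $\alpha'>0$ for which \PPF{} has an $\alpha'$-approximation at all inventory levels. This holds even with stationary arrivals, random utility choice, and an assortment oracle.
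\end{corollary}

\begin{proof}
Choose $\kappa$ with $\kappa/(1+\kappa)<\alpha'$, and apply Theorems~\ref{thm:values}(a) and~\ref{thm:hard}.
\end{proof}

\citet{fet} also raise the issue of imperfectly identified customer types. If each observed type covers several MNL segments, the firm faces a mixture of MNL models. The next result shows that their constant-factor MNL guarantees do not extend to arbitrary uncertainty of this kind.

\begin{corollary}[Mixtures of MNL Models]
Theorem~\ref{thm:hard} and Corollary~\ref{cor:noconst} remain true when each type follows a mixture of MNL models, with a number of segments that depends only on $\kappa$, $\alpha'$, and the regime.
\end{corollary}

\begin{proof}
Replace each list of length $z$ by the MNL model with weights $W^z,W^{z-1},\dots,W$ along the list, weight one for no purchase, and weight zero elsewhere. For any assortment, its choice differs from that of the list with probability at most $1/(W-1)$. By coupling, the expected profit of every policy changes by at most $T^2r_{\max}/(W-1)$. This is less than $\gamma\Phi/4$ for polynomially large $W$, so a gap of $\gamma\Phi/2$ remains.
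\end{proof}

\section{Conclusion}\label{sec:concl}

For weakly substitutable choice models with an assortment oracle, and assuming $\mathrm{NP}\ne\mathrm{RP}$, formula \eqref{eq:alpha} is the best polynomial-time approximation ratio for \PPF{} at every inventory level and in both arrival regimes. It is attained by valuing each product-warehouse pair separately against its fluid demand.

Several questions remain. The threshold is not determined here when each type follows a single MNL model, where the guarantees of \citet{fet} exceed \eqref{eq:alpha} for small $\kappa$. The positive profits in our hard instances span a very large constant range, and it would be useful to know how the threshold for random utility models improves when that range is moderate. Finally, we have only confined $\sqrt\kappa\,(1-\alpha^{\ns}(\kappa))$ asymptotically to the interval from $1/\sqrt{2\pi}$ to $1/\sqrt2$.

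\appendix

\section{Proof of Lemma~\ref{lem:dp}}\label{app:dp}

Fix a period $t$ and let $g(z)=\sum_jp_{jt}(r_j-z)^+$, with $g(+\infty)=0$. The function $g$ is nonincreasing, and $z+g(z)$ is nondecreasing. Recursion \eqref{eq:dp} applies the operator $(\mathcal BW)(k)=W(k)+g(\Delta W(k))$, and for $k\ge1$,
\[
\Delta\mathcal BW(k)=\big[\Delta W(k)+g(\Delta W(k))\big]-g(\Delta W(k-1)).
\]
If $\Delta W$ is nonnegative and nonincreasing, this identity shows that $\Delta\mathcal BW$ is nonincreasing and that $\Delta\mathcal BW\ge\Delta W$. Induction gives monotonicity and concavity. With $k\ge T$ units, every request can be served, which completes (i).

For (ii), replace the period by $N$ shorter ones, keeping the same concave continuation value $W$. As just shown, marginal values only increase under successive applications of the operator. Each short period therefore adds at most $g(\Delta W(k))/N$ to the value at $k$, and the result is at most $\mathcal BW$. The operator $\mathcal B$ is monotone in $W$, being a Bellman operator, so backward induction over the original periods proves (ii).

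For (iii), serve requests until stock runs out. The number of requests before period $t$ is independent of period $t$, and its mean and variance are at most $\mu$. By Chebyshev's inequality, it reaches $k$ with probability at most $\mu/(k-\mu)^2$. Every request is therefore served with probability at least $1-\mu/(k-\mu)^2$. \qed

\section{Proof of Lemma~\ref{lem:worst}}\label{app:worst}

Throughout, the initial stock $X_0\in\{\lfloor k\rfloor,\lceil k\rceil\}$ has mean $k$, and $X_t$ is the stock after period $t$.

\paragraph{Stationary streams.}
The profits of successive requests are independent of the arrival times and have mean $F/\mu$. Serving requests until stock runs out therefore earns $(F/\mu)\,\E[\min\{k,D\}]$, where $D$ is the binomial number of requests. Under repeated subdivision, $D$ converges in distribution to $D_\mu$. Lemma~\ref{lem:dp}(ii) then gives $V(k)\ge f^{\st}(k,\mu)F$. When all profits are equal, this policy is optimal, so fine subdivisions approach equality.

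\paragraph{General streams.}
Fix $\alpha\in[0,1]$. It suffices to show that $Y_\alpha(\mu,k)=k-\alpha\mu$ if and only if every stream of mass $\mu$ has $V(k)\ge\alpha F$.

Let $p_t=\sum_jp_{jt}$. Consider randomized policies that decide at the start of each period whether to be \emph{open}. An open policy must have positive stock, and it serves any request in that period. Suppose that the probability $o_t$ of being open is at most $\alpha$ in every period. For integers $z\ge0$, let $E_t(z)=\E[(X_t-z)^+]$. Then $E_0(z)=(k-z)^+$ and $\Prob(X_t>z)=E_t(z)-E_t(z+1)$, so
\begin{align}
E_t(z)&=E_{t-1}(z)-p_t\,\Prob(\text{open in period }t,\ X_{t-1}>z)\notag\\
&\ge E_{t-1}(z)-p_t\min\{\alpha,\ E_{t-1}(z)-E_{t-1}(z+1)\}.\label{eq:euler}
\end{align}
The \emph{quantile policy} is open when $X_{t-1}$ is positive and lies in the top fraction $\alpha$ of its distribution, with ties broken at random. It attains equality in \eqref{eq:euler} for all $z$, and we denote its values by $E^*_t(z)$.

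Since $p_t\le1$, the right side of \eqref{eq:euler} is nondecreasing in both $E_{t-1}(z)$ and $E_{t-1}(z+1)$. By induction, every policy under consideration has $\E[X_T]\ge E^*_T(0)$. Moreover, the recursion for $E^*$ is Euler's method, with steps $p_t$, for the finite Lipschitz system \eqref{eq:ode} satisfied by the functions $Y_\alpha(\cdot,k-z)$. Hence $E^*_T(0)\to Y_\alpha(\mu,k)$ as $\max_tp_t\to0$ with the mass fixed at $\mu$.

Suppose first that $Y_\alpha(\mu,k)=k-\alpha\mu$. On any stream of mass $\mu$, the quantile policy earns at least
\[
\alpha F-\big(\max_jr_j\big)\sum_tp_t(\alpha-o_t)=\alpha F-\big(\max_jr_j\big)\big(\alpha\mu-k+E^*_T(0)\big).
\]
This tends to $\alpha F$ under repeated subdivision, so Lemma~\ref{lem:dp}(ii) gives $V(k)\ge\alpha F$.

Suppose instead that $Y_\alpha(\mu,k)>k-\alpha\mu$. Take $p_t=\mu/T$, with $T$ so large that $E^*_T(0)>k-\alpha\mu$. No policy has $o_t=\alpha$ for all $t$, since it would have $\E[X_T]=k-\alpha\mu$. Let $\mathcal O$ be the set of vectors $(o_t)$ achievable by randomized policies, now without the bound $o_t\le\alpha$. This set is the convex hull of the vectors of finitely many deterministic policies. It is also downward closed in $\mathbb R^T_+$, because a policy can close with any desired probability and then continue as if it had been open.

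It follows that $(\alpha,\dots,\alpha)$ lies outside the closed convex set $\mathcal O-\mathbb R^T_+$. By separation, there are $r_t\ge0$ with $\max_{o\in\mathcal O}\sum_tr_to_t<\alpha\sum_tr_t$. Consider the stream whose only possible request in period $t$ has profit $r_t$ and probability $\mu/T$. Deciding whether to accept this request is the same as deciding whether to be open. Hence $V(k)<\alpha F$, and in particular $F>0$. \qed

\section{Proof of Theorem~\ref{thm:values}}\label{app:values}

\paragraph{Part (a).}
The first inequality follows from \eqref{eq:trivial}. For the second, fix $b$ and apply \eqref{eq:trivial} with $\mu\to0$ and with $\mu\to\infty$. The infimum in \eqref{eq:alpha} is at most $\min\{(1-b)\kappa,\ b\}\le\kappa/(1+\kappa)$.

\paragraph{Part (b).}
Fix $\alpha\in(0,1)$ and $\mu>0$, and let $k$ solve $f^{\st}(k,\mu)=\alpha$. The expected leftover and shortage are
\[
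A=\E[(k-D_\mu)^+]=k-\alpha\mu,\qquad B=\E[(D_\mu-k)^+]=(1-\alpha)\mu .
\]
If $A\le(1-\alpha)\kappa$ for every $\mu$, then the slope $b=\alpha$ in \eqref{eq:alpha} gives $\alpha^{\st}(\kappa)\ge\alpha$.

The classical mean--variance newsvendor argument gives $(A+B)^2\le\E[(D_\mu-k)^2]=\mu+(A-B)^2$. Thus $4AB\le\mu$, that is, $A\le1/(4(1-\alpha))$. This proves $\alpha^{\st}(\kappa)\ge1-1/(2\sqrt\kappa)$ for $\kappa\ge1$.

Taking $\alpha=1/2$ also shows that $f^{\st}((\mu+1)/2,\mu)\ge1/2$. Since $f^{\st}$ is concave in $k$ and vanishes at $k=0$, we get $f^{\st}(\alpha(\mu+1),\mu)\ge\alpha$ for all $\alpha\le1/2$. For $\kappa\le1$, choose $b=\alpha=\kappa/(1+\kappa)$. Then $b\mu+(1-b)\kappa=\alpha(\mu+1)$, so the upper bound in (a) is attained.

It remains to find the asymptotics. Taking $\mu=\kappa$ in \eqref{eq:alpha} and using the central limit theorem gives
\[
\alpha^{\st}(\kappa)\le f^{\st}(\kappa,\kappa)=1-\frac{1+o(1)}{\sqrt{2\pi\kappa}}.
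\]
For the reverse inequality, we sharpen the bound on $A$. Let $z=\lfloor k\rfloor$, $p=\Prob(D_\mu=z)$, and $P=\Prob(D_\mu\le z)$. Then $A=kP-\mu(P-p)$ and $k-\mu=A-B$, so $(1-P)A+PB=\mu p$. The inequality of arithmetic and geometric means gives $4P(1-P)AB\le\mu^2p^2$. By Cauchy--Schwarz,
\[
\frac{P}{p}\cdot\frac{1-P}{\mu p}=\sum_{i=0}^z\frac{z!}{(z-i)!\,\mu^i}\cdot\sum_{i=0}^\infty\frac{z!\,\mu^i}{(z+1+i)!}\ \ge\ S_z^2,
\]
where
\[
S_z=\frac1{\sqrt{z+1}}\sum_{i=0}^z\ \prod_{v=1}^i\sqrt{\frac{z+1-v}{z+1+v}} .
\]
Consequently, $A\le1/(4(1-\alpha)S_z^2)$. Uniformly for $i$ up to any fixed multiple of $\sqrt z$, the product equals $\exp(-i^2/(2z)+o(1))$. Hence $\liminf_{z\to\infty}S_z\ge\int_0^\infty e^{-x^2/2}\,dx=\sqrt{\pi/2}$.

For each $\zeta>0$, there is therefore an integer $z_0$ such that $A\le(1+\zeta)/(2\pi(1-\alpha))$ whenever $z\ge z_0$. If $z<z_0$, then $A\le k\le z_0$, so the same bound holds once $\alpha$ is close enough to one. It follows that $\alpha^{\st}(\kappa)\ge1-\sqrt{(1+\zeta)/(2\pi\kappa)}$ for all large $\kappa$.

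\paragraph{Part (c).}
Let $\alpha=(1-e^{-\theta})/\theta$, so that $(1-\alpha)\kappa=1/\theta$. Define
\[
\Gamma(z)=\begin{cases}e^{\theta z-1}/\theta&\text{if }z\le1/\theta,\\ z&\text{if }z\ge1/\theta.\end{cases}
\]
This function is convex, continuously differentiable, and at least $z^+$. For $z\le1/\theta$, we have $\Gamma(z)-\Gamma(z-1)=\alpha\Gamma'(z)\le\alpha$. For $z\ge1/\theta$, convexity gives $\Gamma(z)-\Gamma(z-1)\ge\alpha=\alpha\Gamma'(z)$. Thus $\Gamma(z-\alpha t)$ satisfies the differential equation in \eqref{eq:ode}. It also dominates $Y_\alpha(t,z)$ when $t=0$ or $z\le0$.

The right side of \eqref{eq:ode} is nondecreasing in $Y_\alpha(t,z-1)$. Induction on $\lceil z\rceil$ and the comparison principle for scalar differential equations therefore give $Y_\alpha(t,z)\le\Gamma(z-\alpha t)$ everywhere. For $k=\alpha\mu+(1-\alpha)\kappa$, we obtain
\[
k-\alpha\mu\le Y_\alpha(\mu,k)\le\Gamma(1/\theta)=k-\alpha\mu .
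\]
Hence $f^{\ns}(k,\mu)\ge\alpha$ for every $\mu$, and the slope $b=\alpha$ gives $\alpha^{\ns}(\kappa)\ge\alpha$.

Finally, $1/\kappa\le\theta\le1+1/\kappa$ implies $\alpha\ge(1-e^{-1/\kappa})\kappa/(1+\kappa)$. Also $\theta^2/2\ge\theta-1+e^{-\theta}=1/\kappa$, so $1-\alpha=1/(\kappa\theta)\le1/\sqrt{2\kappa}$. \qed

\end{document}
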